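# A short proof of the oracle property of non-convex penalized support vector machines

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhang, Wu, Wang and Li (2016) showed that the oracle estimator is, with probability tending to 1, a local minimizer of the non-convex penalized hinge loss, even with exponentially many covariates. We give a short proof that uses only values of the loss. The loss is evaluated at two deterministic points for each irrelevant covariate, and Jensen's inequality turns these values into a lower bound on the whole parameter space. No covering argument, general position assumption or difference-of-convex optimality criterion is needed, and the requirement on the tuning parameter is weakened from $\lambda\gg q\log(p)\log(n)/\sqrt n$ to $\lambda\gg\sqrt{(\log p+q\log n)/n}$. We use the curvature condition in the locally uniform form on which the original proof also relies. An example shows that the theorem is false without such uniformity.

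*Keywords*: Convexity; Exact penalty; Hinge loss; Non-convex penalty; Oracle property; Variable selection

## 1. Introduction

A linear support vector machine (SVM) loses accuracy when only $q$ of its $p$ covariates are relevant and $p$ is large. One remedy is a non-convex penalty, such as the smoothly clipped absolute deviation (SCAD) penalty (Fan and Li, 2001) or the minimax concave penalty (MCP) (Zhang, 2010). Park *et al.* (2012) justified this approach for fixed $p$. The high dimensional theory is due to Zhang *et al.* (2016), referred to below as ZWWL. Their main result, theorem 2 of that paper, states that the unpenalized fit on the relevant covariates is a local minimizer of the penalized objective function with probability tending to 1.

ZWWL's proof studies the subgradient of the hinge loss at the oracle estimator, which is a discontinuous function evaluated at a random point. After establishing consistency, they follow Welsh (1989) in covering a neighbourhood of the true parameter by $O(n^{4q})$ balls, and they bound the deviations both at the centres and inside the balls. Observations exactly on the margin are counted through a general position assumption. Local optimality then comes from a criterion of Tao and An (1997) for differences of convex functions.

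The closest related analyses, by Wang *et al.* (2012) and Fan *et al.* (2014) for quantile regression, also bound the subgradient at the oracle estimator. Among later contributions, Peng *et al.* (2016) supplied an initial estimator for ZWWL's algorithm in ultrahigh dimensions. Tan *et al.* (2022) obtained oracle results for quantile regression by smoothing the loss, which changes the estimator.

In this paper we avoid the subgradient. For a convex function, upper bounds at a few points imply lower bounds elsewhere. It is therefore enough to show that the loss is close to its oracle value at the $2(p-q)$ points obtained by moving one irrelevant coefficient of the true parameter by $\pm t$. These points are deterministic, so Hoeffding's inequality applies to them directly.

The ingredients are classical. Control of a convex function through finitely many values underlies the convexity lemma of Pollard (1991), and our key inequality is an exact penalty statement in the sense of Han and Mangasarian (1979). Our consistency lemma is the usual argument by convexity, symmetrization and contraction (Ledoux and Talagrand, 1991; van de Geer, 2008), and we prove it in full. What appears to be new is the reduction of the oracle property to these $2(p-q)$ evaluations. No lemma of ZWWL is used.

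Section 2 fixes the notation. Section 3 gives the conditions and results, and Section 4 discusses the curvature condition. Proofs are in Appendix A, where Sections A.1–A.4 form the complete proof of the main theorem.

## 2. Non-convex penalized support vector machines

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $Y\in\{1,-1\}$ and $X\in\mathbb R^{p+1}$. Coordinates are indexed by $0,\dots,p$. Coordinate $j$ of $X_i$ is $X_{ij}$, with $X_{i0}=1$, and $e_j$ is the $j$th unit vector. For a fixed $0<w<1$, put $W_i=w$ if $Y_i=1$ and $W_i=1-w$ otherwise. The empirical and population hinge losses are
$$
L_n(\beta)=n^{-1}\sum_{i=1}^n W_i(1-Y_iX_i^{\mathrm T}\beta)_+,\qquad L(\beta)=\mathbb E\{L_n(\beta)\}.
$$
The true parameter $\beta_0=(\beta_{00},\dots,\beta_{0p})^{\mathrm T}$ minimizes $L$, and its non-zero slopes are $\beta_{01},\dots,\beta_{0q}$, with $q\ge1$. The distribution, $p$ and $q$ may depend on $n$. Write
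$$
Z_i=(X_{i0},\dots,X_{iq})^{\mathrm T},\qquad r_i=1-Y_iX_i^{\mathrm T}\beta_0,\qquad b=\min_{1\le j\le q}|\beta_{0j}|,
$$
$$
m(\beta)=\sum_{j>q}|\beta_j|,\qquad \mathcal V=\{\beta:m(\beta)=0\}.
$$
An *oracle estimator* $\hat\beta$ is any minimizer of $L_n$ over the subspace $\mathcal V$. One exists, because this is a feasible linear programme that is bounded below. Our statements hold simultaneously for all oracle estimators.

The penalized objective function is
$$
Q(\beta)=L_n(\beta)+\sum_{j=1}^p p_\lambda(|\beta_j|).
$$
As in ZWWL, $p_\lambda$ is non-decreasing and concave on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $p_\lambda(0)=0$ and $p_\lambda'(0):=p_\lambda'(0+)=\lambda$. For a constant $a>1$, it satisfies $p_\lambda'(x)\ge\lambda-x/a$ for $x<a\lambda$ and $p_\lambda'(x)=0$ for $x\ge a\lambda$. This class contains the SCAD penalty and the MCP. With $\gamma=1-1/a$, we have
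$$
p_\lambda'(x)\ge\gamma\lambda\ \text{ and }\ p_\lambda(x)\ge\gamma\lambda x\ \text{ on }[0,\lambda],\qquad p_\lambda\text{ is constant on }[a\lambda,\infty). \tag{1}
$$

## 3. Oracle property

### 3.1. Regularity conditions

Constants never depend on $n$ or $j$. Let $H(\beta)$ be the Hessian of the restriction of $L$ to $\mathcal V$. In our notation, ZWWL's conditions are as follows.

1. The relevant covariates have continuous densities in the two classes, with a common support.
2. Their second moments are finite.
3. $\beta_0$ is unique and non-zero.
4. $q=O(n^{c_1})$, where $0\le c_1<\frac12$.
5. $\lambda_{\max}(n^{-1}\sum_iZ_iZ_i^{\mathrm T})\le M_1$, $\max_i\|Z_i\|=O_p(\sqrt q\log n)$, the $(Z_i,Y_i)$ are in general position and the irrelevant covariates are sub-Gaussian.
6. $\lambda_{\min}\{H(\beta_0)\}\ge M_2>0$.
7. $b\ge M_3n^{-(1-c_2)/2}$, where $M_3>0$ and $2c_1<c_2\le1$.
8. For $y=\pm1$, the density of $X^{\mathrm T}\beta_0$ given $Y=y$ is uniformly bounded away from 0 and $\infty$ in a neighbourhood of $y$.

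Their requirement on the tuning parameter is
$$
\lambda=o(n^{-(1-c_2)/2}),\qquad q\log(p)\log(n)\,n^{-1/2}=o(\lambda). \tag{2}
$$

We work with three conditions, in which $M$, $K$ and $\kappa$ are positive constants.

*Condition A.* $\mathbb E\|Z_1\|^2\le Mq$, and $\mathbb E\exp(X_{1j}^2/K^2)\le2$ for $j>q$.

*Condition B.* $\Pr(|r_1|\le x)\le Mx$ for all $x>0$.

*Condition C.* For each fixed $\Delta>0$ and all sufficiently large $n$, we have $L(\beta_0+u)-L(\beta_0)\ge\kappa\|u\|^2$ whenever $u\in\mathcal V$ and $\|u\|=\Delta\sqrt{q/n}$.

*Remark 1.* Condition A follows from condition 5 on taking the expected trace. If the eigenvalue bound is meant to hold only with high probability, the moment bound comes instead from condition 2 with a common constant. Condition B follows for small $x$ from the upper bound in condition 8, and then for all $x$ on enlarging $M$.

*Remark 2.* Condition C is condition 6 in the form in which ZWWL use it. If the distribution of $(Y_1,Z_1)$ does not change with $n$, as in their examples, Taylor's formula at the minimizer $\beta_0$ shows that condition 6 implies condition C with $\kappa=M_2/4$. In general, their Section A.1 appeals to continuity to replace $H(\beta)$ by $H(\beta_0)+o(1)$ on the ball of radius $\Delta\sqrt{q/n}$ about $\beta_0$. That step presupposes continuity uniformly in $n$, and it again gives condition C with $\kappa=M_2/4$. We read condition 6 in this locally uniform sense. Proposition 1 in Section 4 shows that their theorem is false if the bound is assumed only at the single point $\beta_0$.

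### 3.2. Local oracle property

We begin with the oracle fit. Besides its rate of convergence, we record how much it improves on the true parameter in the sample.

**Lemma 1.** Under conditions A and C,
$$
\|\hat\beta-\beta_0\|=O_p(\sqrt{q/n}),\qquad L_n(\beta_0)-L_n(\hat\beta)=O_p(q/n).
$$

Next, moving a single irrelevant coefficient away from zero changes the loss very little.

**Lemma 2.** Suppose that conditions A and B hold and $p>q$. For any deterministic $t=t_n>0$,
$$
\max_{j>q,\ \sigma=\pm1}\frac{|L_n(\beta_0+\sigma te_j)-L_n(\beta_0)|}{t}=O_p\left(t\log n+\sqrt{\frac{\log p}{n}}\right).
$$

The third lemma is deterministic. It replaces the whole analysis of the subgradient.

**Lemma 3.** Suppose that $p>q$ and $t>0$, and put
$$
\eta=\max_{j>q,\ \sigma=\pm1}\frac{L_n(\beta_0+\sigma te_j)-L_n(\hat\beta)}{t}. \tag{3}
$$
Then $\eta\ge0$ and
$$
L_n(\beta)\ge L_n(\hat\beta)-\eta\,m(\beta)\qquad\text{for all }\beta\in\mathbb R^{p+1}. \tag{4}
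$$

Define $\delta_n=\sqrt{(\log p+q\log n)/n}$ if $p>q$, and $\delta_n=0$ if $p=q$. Choosing $t$ to balance lemmas 1 and 2 gives the following result.

**Theorem 1.** Under conditions A–C, inequality (4) holds with a non-negative random variable $\eta=O_p(\delta_n)$.

Thus the irrelevant covariates can lower the loss by at most $\eta$ per unit of $L_1$-norm. Near zero, the penalty charges them at least $\gamma\lambda$ per unit. This comparison gives the main theorem.

**Theorem 2.** Suppose that conditions A–C hold and that
$$
\lambda+\sqrt{q/n}=o(b),\qquad \delta_n=o(\lambda). \tag{5}
$$
Then, with probability tending to 1, every oracle estimator is a local minimizer of $Q$. In particular, this holds under conditions 1–8, read as in remarks 1 and 2, for every $\lambda$ satisfying (2).

The last sentence is ZWWL's theorem 2, and requirement (5) is considerably weaker than (2). For instance, under conditions 4 and 7, take $\lambda=n^{-1/2+d}$ with $c_1/2<d<c_2/2$. Then (5) allows $\log p=o(n^{2d})$, whereas (2) requires $\log p=o\{n^d/(q\log n)\}$.

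### 3.3. Consequences for subgradients and for the algorithm

ZWWL's theorem 1, which is the main step in their proof, now follows from inequality (4).

**Corollary 1.** Under the assumptions of theorem 2, with probability tending to 1, $|\hat\beta_j|\ge(a+\frac12)\lambda$ for $1\le j\le q$, and $L_n$ has a subgradient $s$ at $\hat\beta$ with $s_j=0$ for $0\le j\le q$ and $|s_j|<\gamma\lambda$ for $j>q$.

The local linear approximation (LLA) algorithm of Zou and Li (2008) replaces its current value $\tilde\beta$ by a minimizer of
$$
L_n(\beta)+\sum_{j=1}^p p_\lambda'(|\tilde\beta_j|)\,|\beta_j|, \tag{6}
$$
and stops when the weights no longer change. Combined with the argument of Fan *et al.* (2014), inequality (4) also gives the asymptotic conclusions of ZWWL's theorems 3 and 4.

**Corollary 2.** Make the assumptions of theorem 2. For an initial estimator $\tilde\beta$, let $P_n=\Pr(\max_{1\le j\le p}|\tilde\beta_j-\beta_{0j}|>\lambda)$.

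(a) With probability at least $1-P_n-o(1)$, every LLA iterate is an oracle estimator and the algorithm stops within two iterations.

(b) Suppose also that $\mathbb E\|X\|^2\le Mp$, that condition C holds with $(p,\mathbb R^{p+1})$ in place of $(q,\mathcal V)$, and that $\sqrt{p/n}=o(\lambda)$. If $\tilde\beta$ minimizes $L_n(\beta)+c_n\sum_{j=1}^p|\beta_j|$, where $0\le c_n=o(n^{-1/2})$, then $P_n\to0$.

## 4. Discussion

The proof makes no use of general position, of the bound on $\max_i\|Z_i\|$ or of the lower bounds in condition 8. Curvature enters only through lemma 1, but there it is needed on the scale of the sampling error. When the distribution changes with $n$, the Hessian at a single point can be produced by observations so rare that the sample contains none of them.

**Proposition 1.** There is a sequence of distributions with $p=q=2$, $w=\frac12$ and uniformly bounded covariates that satisfies conditions 1–8, with condition 6 imposed at $\beta_0$ only, and has the following property. For some $\lambda$ satisfying (2), the probability that no oracle estimator is a local minimizer of $Q$ is at least $\frac12-o(1)$.

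Some uniformity of the kind described in remark 2 is therefore needed in any proof. Comparable requirements are stated explicitly in related work, for example the margin condition of van de Geer (2008) and the restricted non-linear impact condition of Belloni and Chernozhukov (2011).

## Appendix A

Put $\phi_i(x)=W_i\{(r_i-Y_ix)_+-(r_i)_+\}$. This function is 1-Lipschitz and vanishes at 0. Define
$$
G_n(u)=L_n(\beta_0+u)-L_n(\beta_0)=n^{-1}\sum_{i=1}^n\phi_i(X_i^{\mathrm T}u),\qquad G(u)=\mathbb E\{G_n(u)\}.
$$
Then $G_n$ is convex and $G_n(0)=0$. Also $G\ge0$, because $\beta_0$ minimizes $L$.

The one inequality that we quote is Hoeffding's (Vershynin (2018), theorem 2.6.2 and lemma 2.6.8). If $D_1,\dots,D_n$ are independent and identically distributed with $\mathbb E\exp(D_1^2/K^2)\le2$, then, for a universal constant $c>0$ and all $x>0$,
$$
\Pr\Big(\Big|n^{-1}\sum_iD_i-\mathbb ED_1\Big|>x\Big)\le2\exp(-cnx^2/K^2). \tag{7}
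$$

### A.1. Proof of lemma 1

Fix $\Delta>0$. Let $\rho=\Delta\sqrt{q/n}$, $B=\{u\in\mathcal V:\|u\|\le\rho\}$ and $\Omega=\sup_B(G-G_n)\ge0$. With independent random signs $\varepsilon_i$,
$$
\mathbb E\Omega\le\frac2n\,\mathbb E\sup_{u\in B}\sum_i\varepsilon_i\phi_i(X_i^{\mathrm T}u)
\le\frac2n\,\mathbb E\sup_{u\in B}\sum_i\varepsilon_iX_i^{\mathrm T}u
=\frac{2\rho}{n}\,\mathbb E\Big\|\sum_i\varepsilon_iZ_i\Big\|
\le\frac{2\sqrt M\rho^2}{\Delta}.
$$
The first inequality is symmetrization. Write $G$ as the mean of an independent copy of $G_n$, move that mean outside the supremum, and swap the $i$th terms of the two samples when $\varepsilon_i=-1$. The second is contraction. For any bounded function $A$ on $B$,
$$
\sup_{u,v\in B}\{A(u)+A(v)+\phi_i(X_i^{\mathrm T}u)-\phi_i(X_i^{\mathrm T}v)\}\le\sup_{u,v\in B}\{A(u)+A(v)+X_i^{\mathrm T}u-X_i^{\mathrm T}v\},
$$
by the Lipschitz property and symmetry in $(u,v)$. Averaging over one sign at a time therefore removes the $\phi_i$. The last inequality uses $\mathbb E\|\sum_i\varepsilon_iZ_i\|^2\le nMq$.

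By Markov's inequality, $\Omega\le\kappa\rho^2/2$ with probability at least $1-4\sqrt M/(\kappa\Delta)$. On this event, for large $n$, condition C gives
$$
G_n(u)\ge\kappa\rho^2/2\qquad\text{for }u\in\mathcal V,\ \|u\|=\rho. \tag{8}
$$
By convexity, $G_n>0$ on $\mathcal V\setminus B$. Hence $\hat u=\hat\beta-\beta_0$ lies in $B$ and, since $G\ge0$,
$$
0\le L_n(\beta_0)-L_n(\hat\beta)=-G_n(\hat u)\le\Omega\le\kappa\rho^2/2.
$$
As $\Delta$ is arbitrary, both claims follow. ∎

### A.2. Proof of lemma 2

Fix $j>q$ and $\sigma=\pm1$, and let $\tau=K\sqrt{\log n}$. Condition A gives $\mathbb E(|X_{1j}|-\tau)_+\le\int_\tau^\infty2\exp(-x^2/K^2)\,\mathrm dx\le2K/n$. Using $G\ge0$, the identity $(r+x)_++(r-x)_+-2r_+=(|x|-|r|)_+$ and condition B, we obtain
$$
\begin{aligned}
0\le G(\sigma te_j)&\le G(te_j)+G(-te_j)=\mathbb E\{W_1(t|X_{1j}|-|r_1|)_+\}\\
&\le t\tau\Pr(|r_1|\le t\tau)+t\,\mathbb E(|X_{1j}|-\tau)_+\le t\,(MK^2t\log n+2K/n).
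\end{aligned}
$$
The variables $D_i=\phi_i(\sigma tX_{ij})/t$ satisfy $|D_i|\le|X_{ij}|$. Inequality (7) and the union bound therefore give
$$
\Pr\Big\{\max_{j>q,\ \sigma=\pm1}|G_n(\sigma te_j)-G(\sigma te_j)|>tx\Big\}\le4p\exp(-cnx^2/K^2).
$$
Since $p\ge2$, taking $x$ to be a large multiple of $\sqrt{\log(p)/n}$ proves the lemma. ∎

### A.3. Proof of lemma 3

The average of $L_n(\beta_0+te_j)$ and $L_n(\beta_0-te_j)$ is at least $L_n(\beta_0)\ge L_n(\hat\beta)$, so $\eta\ge0$. Given $\beta$, write $m=m(\beta)$ and form the convex combination
$$
\bar\beta=\frac{t}{t+m}\,\beta+\sum_{j>q}\frac{|\beta_j|}{t+m}\,\{\beta_0-t\operatorname{sgn}(\beta_j)e_j\}.
$$
Its coordinates $j>q$ cancel, so $\bar\beta\in\mathcal V$. By the definition of $\hat\beta$, Jensen's inequality and equation (3),
$$
(t+m)L_n(\hat\beta)\le(t+m)L_n(\bar\beta)\le tL_n(\beta)+m\{L_n(\hat\beta)+t\eta\}.
$$
Subtracting $mL_n(\hat\beta)$ and dividing by $t$ gives inequality (4). ∎

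### A.4. Proofs of theorems 1 and 2

If $p=q$, inequality (4) holds with $\eta=0$. Otherwise take $t=\sqrt{q/(n\log n)}$ in lemma 3. By lemmas 1 and 2,
$$
\eta=O_p\left(\frac{q}{nt}+t\log n+\sqrt{\frac{\log p}{n}}\right)=O_p(\delta_n).
$$
This proves theorem 1.

Let $E_n$ be the event that $\eta<\gamma\lambda$ and that every oracle estimator has $\min_{1\le j\le q}|\hat\beta_j|\ge(a+\frac12)\lambda$. Theorem 1, lemma 1 and requirement (5) give $\Pr(E_n)\to1$.

On $E_n$, let $\max_j|\beta_j-\hat\beta_j|\le\lambda/2$. Then $|\beta_j|\ge a\lambda$ for $1\le j\le q$ and $|\beta_j|\le\lambda$ for $j>q$. By (1) and (4),
$$
Q(\beta)-Q(\hat\beta)=L_n(\beta)-L_n(\hat\beta)+\sum_{j>q}p_\lambda(|\beta_j|)\ge(\gamma\lambda-\eta)\,m(\beta)\ge0.
$$
Thus $\hat\beta$ is a local minimizer of $Q$.

It remains to derive (5) from ZWWL's assumptions. Conditions 4 and 7 and the first part of (2) give $\lambda+\sqrt{q/n}=o(b)$. If $p>q$, then $p\ge2$, so $\delta_n=O\{q\log(p)\log(n)\,n^{-1/2}\}=o(\lambda)$. ∎

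### A.5. Proofs of corollaries 1 and 2

Work on $E_n$. By inequality (4), $\hat\beta$ minimizes $L_n+\eta m$ over $\mathbb R^{p+1}$. The subdifferential of a sum of finite convex functions is the sum of their subdifferentials (Rockafellar (1970), theorem 23.8). Hence some $s\in\partial L_n(\hat\beta)$ belongs to $-\eta\,\partial m(\hat\beta)=\{0\}^{q+1}\times[-\eta,\eta]^{p-q}$. This proves corollary 1.

Call $\tilde\beta$ *admissible* if $|\tilde\beta_j|\ge a\lambda$ for $1\le j\le q$ and $|\tilde\beta_j|\le\lambda$ for $j>q$. For such a $\tilde\beta$, function (6) equals $L_n$ on $\mathcal V$. By (1) and (4), it is everywhere at least $L_n(\hat\beta)+(\gamma\lambda-\eta)m(\beta)$. Its minimizers are therefore exactly the oracle estimators, which are themselves admissible and all produce the same weights. Once $b\ge(a+1)\lambda$, the initial estimator is admissible with probability at least $1-P_n$. This proves part (a).

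For part (b), apply Section A.1 with $(X_i,p,\mathbb R^{p+1})$ in place of $(Z_i,q,\mathcal V)$, so that $\rho=\Delta\sqrt{p/n}$. On the sphere $\|u\|=\rho$, the $L_1$-penalty differs from its value at $\beta_0$ by at most $c_n\sqrt p\,\rho=o(\rho^2)$. Inequality (8) and convexity then give $\|\tilde\beta-\beta_0\|=O_p(\sqrt{p/n})=o_p(\lambda)$. ∎

### A.6. Proof of proposition 1

*The distributions.* Let $n$ be large and $h=n^{-2}$. Take independent variables $Y$, $S$, $U$, $\xi$ and $\xi'$. Here $Y$ and $S$ are random signs, $U$ is uniform on $[-1,2]$, and $\xi$ and $\xi'$ have a smooth even density $k$ that is supported in $[-1,1]$, with $k(0)>0$. Independently of $Y$, draw $(T,V)$ as

- (i) $(U+h\xi,\ h\xi')$ with probability $\frac12-h$,
- (ii) $(\mu+h\xi,\ S+h\xi')$ with probability $\frac12-h$,
- (iii) $(1+h\xi,\ S+h\xi')$ with probability $h$,
- (iv) a point from a fixed smooth rotation invariant density whose support is the disc of radius 3, with probability $h$.

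Since $\mathbb E\{UI(U<1)\}=0$, we can choose $\mu=O(h)$ so that $\mathbb E\{TI(T<1)\}=0$. Set $X=(1,\,Y(T-V),\,YV)^{\mathrm T}$ and write $\beta=(\theta_1,\theta_2,\theta_2+\theta_3)^{\mathrm T}$. Then $YX^{\mathrm T}\beta=\theta_1Y+\theta_2T+\theta_3V$.

*The conditions.* Let $f(\cdot,\cdot)$ be the density of $(T,V)$ and $f_T$ that of $T$. The distribution is invariant under $V\mapsto-V$. At $\theta=(0,1,0)$, the gradient of $L$ in $\theta$ is $-\frac12\mathbb E\{(Y,T,V)I(T<1)\}=0$, and the Hessian is
$$
\tfrac12\operatorname{diag}\Big\{f_T(1),\ f_T(1),\ \int v^2f(1,v)\,\mathrm dv\Big\}.
$$
On $[\frac12,\frac32]$ we have $\frac17\le f_T\le1+\sup k$, and component (iii) contributes at least $k(0)$ to the integral. Hence $\beta_0=(0,1,1)^{\mathrm T}$ is the unique minimizer, and conditions 3, 6 and 8 hold. The covariates are bounded and have smooth class densities with a common support, which gives conditions 1, 2 and 5. Conditions 4 and 7 hold with $c_1=0$ and $c_2=1$.

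*Location of the oracle estimators.* The functions $L_n$ are uniformly Lipschitz. They therefore converge in probability, uniformly on compact sets, to
$$
\tfrac14\mathbb E(1-\theta_1Y-\theta_2U)_++\tfrac14\mathbb E(1-\theta_1Y-\theta_3S)_+ .
$$
The first term has zero gradient and a positive definite Hessian at $(\theta_1,\theta_2)=(0,1)$. The second is at least $\frac14$, and for $\theta_1=0$ it equals $\frac14$ exactly when $|\theta_3|\le1$. The minimizers of the limit thus form the segment $\{(0,1)\}\times[-1,1]$. By convexity, all minimizers $\hat\theta$ of $L_n$ lie within $o_p(1)$ of this segment. Also $\min L_n>0$ with probability tending to 1.

With probability tending to 1, the sample contains only types (i) and (ii), and the sum $N$ of the signs $S_i$ over type (ii) is non-zero. Fix $\epsilon>0$, and suppose that $|\hat\theta_3|\le1-\epsilon$ and that $\hat\theta$ is within $\epsilon/2$ of the segment. For large $n$, every observation of type (ii) then has positive loss. Every subgradient of $L_n$ at $\hat\theta$ consequently has third component $-N/(2n)+O(h)\ne0$, which contradicts optimality. Hence $|\hat\theta_3|\to1$ in probability.

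The set of minimizers is convex, so with probability tending to 1 it lies near a single end of the segment. By symmetry, each end has limiting probability $\frac12$. At the end $\theta_3=-1$ we have $\beta_2=\theta_2+\theta_3=0$. We can therefore let $\lambda\ge n^{-1/4}$ tend to 0 so slowly that, with probability $\frac12-o(1)$, all oracle estimators have $|\hat\beta_2|\le\lambda$, $\hat\beta_1\ne0$ and $L_n(\hat\beta)>0$. This $\lambda$ satisfies (2).

*Failure of local optimality.* On that event, let $D=\{i:X_i^{\mathrm T}\hat\beta=Y_i\}$, and let $J\ne\emptyset$ index the observations with positive loss. Optimality places $\sum_{i\in J}Y_iX_i$ in the span of $\{X_i:i\in D\}$. As the covariates have densities, this has probability 0 for each fixed disjoint pair $(J,D)$ with $J\neq\emptyset$ and $|D|\le2$. So $|D|\ge3$ almost surely.

Three margin equations almost surely determine $\beta$, and two suffice if $\beta_2=0$. When $\beta_1\ne0$, any further margin equation holds with probability 0. Therefore $|D|=3$ and $\hat\beta_2\ne0$ almost surely.

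The directional derivatives of $L_n$ at $\hat\beta$ along $e_2$ and $-e_2$ are non-negative, and their sum is $(2n)^{-1}\sum_{i\in D}|X_{i2}|\le9/(2n)$. Moving $\hat\beta_2$ towards 0 thus raises the loss at a rate of at most $9/(2n)$. By (1), it lowers the penalty at a rate of at least $\gamma n^{-1/4}$. For large $n$, $\hat\beta$ is not a local minimizer of $Q$. ∎
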